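# When does the DC algorithm forget its initial guess? A sharp threshold for sparse elliptic optimal control with nonconvex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the limit of the DC algorithm depends on the initial guess in elliptic optimal control problems with a Huber-regularized $L^q$ cost, $0<q<1$. Unless whole components of the support are switched off, only one control can attract an open set of continuous initial guesses. It solves an auxiliary convex problem and, when its free boundary is regular, it is not a local minimizer. For weak coupling through the state equation, it attracts every sufficiently large initial guess of the right sign. In general its attraction is governed by an integral operator on the free boundary, whose critical size is $1/(4j_0^2)$, where $j_0$ is the first zero of the Bessel function of order zero. For planar problems with small supports we obtain an explicit sharp threshold, beyond which every nonzero control has a nowhere dense basin of attraction.

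## 1. Introduction

An $L^q$ penalization with $0<q<1$ produces optimal controls that jump to zero at the boundary of their support [5]. Merino [7] introduced a Huber-type regularization of this cost, wrote it as a difference of convex functions, and applied the DC algorithm (DCA). Each step is an $L^1$-sparse control problem of the kind studied in [11].

In the run tabulated in [7], the number of vanishing components never decreases. Indeed, for a large Huber parameter, a point where the control has been switched off is never switched on again, so the algorithm has a memory. We ask whether it can nevertheless forget its starting point: *can an open set of initial guesses lead to one and the same nonzero control, and if so, to which one?*

The convergence results known to us do not address this question. For the proximal gradient method with $L^q$ cost, Natemeyer and Wachsmuth [9] prove stationarity properties of weak limit points, and strong convergence under further assumptions. Khanh et al. [6] prove criticality of strong cluster points of the DCA in Hilbert spaces, and rates under a Polyak–Łojasiewicz inequality. In finite dimensions, Bai et al. [1] show under a strict saddle property that damped reweighted $\ell^1$ methods reach local minimizers from almost every start. Merino and Nenjer [8] identify the smallest value $v_*$ compatible with second-order optimality, and assume that the control stays away from it on its support. The closest dynamical results concern the nonlocal bistable equations studied by Ball and Şengül [2] and by Park and Pego [10], where the question is convergence to equilibrium.

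We find that the selected control jumps exactly to the value $v_*$ excluded in [8]. We call it the *fold control* $u^\dagger$. Our results are as follows.

* Unless whole components are switched off, $u^\dagger$ is the only candidate (Theorem 1).
* For weak coupling the DCA converges to $u^\dagger$ from a large class of initial guesses (Theorem 3), although $u^\dagger$ is not a local minimizer (Proposition 1).
* Attraction is lost when a coupling constant on the free boundary crosses $1/(4j_0^2)=0.0432\ldots$ (Theorem 2).
* For small supports all hypotheses can be verified and the threshold is explicit (Theorem 4).

Section 2 introduces the fold control and states the threshold theorem. Section 3 describes the iterates near the free boundary, and Section 4 proves the threshold theorem. Section 5 treats small supports and gives an example.

### 1.1 Setting of the problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $A$ be a symmetric, uniformly elliptic operator in divergence form, with Lipschitz principal coefficients and a bounded nonnegative zero-order coefficient. Its Dirichlet solution operator $S$ is self-adjoint and injective in $L^2(\Omega)$. For $\alpha,\beta>0$ and $f,y_d\in L^2(\Omega)$, put

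$$F(u)=\tfrac12\|Su+Sf-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2,\qquad J(u)=F(u)+\beta\!\int_\Omega|u|^q,\qquad J_\gamma(u)=F(u)+\beta\!\int_\Omega\psi(|u|).$$

Here $\psi$ is the regularization of [7], with $q=1/p$:

$$\psi(v)=\delta_\gamma v\quad(v\le1/\gamma),\qquad \psi(v)=\Big(v-\frac{1-q}\gamma\Big)^q\quad(v>1/\gamma),\qquad \delta_\gamma=q^q\gamma^{1-q}.$$

With the Lipschitz function $w(v)=\operatorname{sign}(v)(\delta_\gamma-\psi'(|v|))$, the DCA reads

$$u_k=\operatorname*{argmin}_{u\in L^2(\Omega)}\ F(u)+\beta\delta_\gamma\|u\|_1-\beta\,(w(u_{k-1}),u).\tag{1}$$

The negative adjoint state is $z(u)=b-Ku$, where $b=S(y_d-Sf)$ and $K=S^2$. We write $z_k=z(u_k)$. By elliptic regularity, $S$ maps $L^2(\Omega)$ compactly into $C_0(\Omega)$, so $K$ has a continuous, symmetric, positive semidefinite kernel. By interior $W^{2,r}$ estimates with $r<3$, the function $K(\cdot,y)$ is $\frac34$-Hölder on compact subsets of $\Omega$, uniformly in $y$.

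As in [8], define

$$\Lambda(v)=\alpha v+\beta\psi'(v),\qquad r_*=\Big(\frac{\beta q(1-q)}\alpha\Big)^{\frac1{2-q}},\qquad v_*=r_*+\frac{1-q}\gamma,\qquad \kappa=\Lambda(v_*).$$

Throughout we make the following assumption, which holds for all large $\gamma$.

**(A1)** $\ v_*>1/\gamma$ and $\beta\delta_\gamma>\max\{\kappa,\ \|S\|_{L^2\to L^\infty}\|y_d-Sf\|_2\}$.

Then $\Lambda$ attains its minimum $\kappa$ on $[0,\infty)$ only at $v_*$.

**Lemma 1.** *For $k\ge1$ we have $\|z_k\|_\infty<\beta\delta_\gamma$ and, with $s=\operatorname{sign}u_{k-1}$,*

$$\alpha u_k=s\big(sz_k-\beta\psi'(|u_{k-1}|)\big)_+.\tag{2}$$

*Any two DCA sequences satisfy*

$$\|z_k-\tilde z_k\|_\infty+\|u_k-\tilde u_k\|_1\le C\|u_{k-1}-\tilde u_{k-1}\|_1.\tag{3}$$

*Proof.* The sum of the last two terms in (1) is nonnegative and vanishes at $0$. Hence $F(u_k)\le F(0)$, and (A1) bounds $z_k$. The optimality condition says that $\alpha u_k$ is the soft thresholding of $z_k+\beta w(u_{k-1})$ at level $\beta\delta_\gamma$. This gives (2).

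The differences therefore satisfy $\alpha\Delta u=\chi(\Delta z+\beta\Delta w)$ with $0\le\chi\le1$. Thus

$$\alpha\|S\Delta u\|_2^2=-\alpha(\Delta z,\Delta u)\le\beta\|\Delta z\|_\infty\|\Delta w\|_1 .$$

Since $\|\Delta z\|_\infty\le C\|S\Delta u\|_2$, we get $\|\Delta z\|_\infty\le C(\beta/\alpha)\|\Delta w\|_1$, and (3) follows. ∎

So the iterates are bounded by $\beta\delta_\gamma/\alpha$, never change sign, and vanish forever at a point after reaching modulus at most $1/\gamma$ there. The map $u_{k-1}\mapsto u_k$ is continuous on $C(\bar\Omega)$, and every $L^2$ limit is a fixed point.

The *basin* of a control $\bar u$ is

$$\mathcal B(\bar u)=\{u_0\in C(\bar\Omega):u_k\to\bar u\text{ in }L^2(\Omega)\}.$$

We call $\bar u$ *attracting* if its basin has an interior point in $C(\bar\Omega)$. The zero control is always attracting.

We write $\mathrm J_\nu$ for the Bessel functions, $j_{\nu,l}$ for their positive zeros, and $j_\nu=j_{\nu,1}$. We use from [12, Ch. XV] that $j_\nu$ is continuous and increasing in $\nu\ge0$, that $j_{1/2}=\pi$, that $j_\nu^2\le2(\nu+1)(\nu+3)$, and that $\sum_lj_{\nu,l}^{-2}=1/(4\nu+4)$.

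## 2. The fold control

### 2.1 A scalar recursion

Put $a=(2-q)/(2r_*)$. At a fixed $x\in\Omega$, let $W_k=a(|u_k|-v_*)$ and $g_k=\frac a\alpha(\kappa-sz_k)$. Then (2) becomes

$$W_k=\max\{T(W_{k-1})-g_k,\,-av_*\},\qquad T(W)=\frac{2-q}{2(1-q)}\Big[1-\Big(1+\frac{2W}{2-q}\Big)^{q-1}\Big].\tag{4}$$

The formula for $T$ applies when $W>W_\gamma:=a(1/\gamma-v_*)$, and we set $T=-\infty$ otherwise. A solution of (4) is *alive* at time $k$ if $W_k>-av_*$, and *dead* otherwise.

On $(W_\gamma,\infty)$ the function $T$ is increasing and concave. On the bounded range of values that occur,

$$T(W)=W-W^2+O(W^3),\qquad c_1W^2\le W-T(W)\le c_2W^2,\qquad T'(W)\ge e^{-2W}.\tag{5}$$

**Lemma 2.** *Let $l\ge1$, $h\ge0$ and $I=\{k+1,\dots,k+l\}$.*

*(a) If $g_i\ge-h^2$ on $I$, then $W_{k+l}\le C(h+1/l)$.*

*(b) If in addition $W$ is alive at time $k+l$, then $W_k\ge-C(h+1/l)$.*

*(c) If $g_i\ge h^2$ on $I$ and $W$ is alive at time $k+l$, then $h\le C/l$.*

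*Proof.* Put $B=\sqrt{2/c_1}\,h$. The sets $\{W\le B\}$ and $\{W<-B\}$ are forward invariant. While the solution is alive and $|W_{i-1}|>B$, we have $W_i\le W_{i-1}-\frac{c_1}2W_{i-1}^2$. If $W_{k+l}>B$, or if $W_k<-B$ in case (b), then $1/W_i$ increases by at least a fixed positive amount at each step without changing sign. This proves (a) and (b).

For (c) we may assume $l\ge3$. Apply (a) and (b) with $h=0$ to the first and last thirds of $I$. In the middle third $W$ then falls by at most $C/l$, and it falls by at least $h^2$ per step. ∎

### 2.2 The candidates for attraction

Let $\Phi(0)=0$, with $\Phi'=\kappa$ on $(0,v_*)$ and $\Phi'=\Lambda$ on $[v_*,\infty)$. The *fold control* $u^\dagger$ is the minimizer of the coercive, strictly convex functional

$$\tfrac12\|Su+Sf-y_d\|_2^2+\int_\Omega\Phi(|u|).$$

It is characterized by the following relations almost everywhere, where $z=z(u)$:

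$$\begin{cases}u=0&\text{if }|z|<\kappa,\\ 0\le u\operatorname{sign}z\le v_*&\text{if }|z|=\kappa,\\ u\operatorname{sign}z>v_*,\quad\Lambda(|u|)=|z|&\text{if }|z|>\kappa.\end{cases}\tag{6}$$

**Lemma 3.** *Suppose that $\mathcal B(\bar u)$ is dense in an open ball, and let $u_0\in\mathcal B(\bar u)$ lie in this ball. There is $r>0$ such that, for every $x$ in the essential support of $\bar u$, the solution $\underline W$ of (4) with forcing $g_k(x)$ and $\underline W_0=W_0(x)-r$ is alive forever. Moreover,*

$$2\sum_{i<k}W_i(x)\ \ge\ \log\frac r{W_k(x)-\underline W_k}\ \ge\ -C.\tag{7}$$

*Proof.* Every initial guess in the basin satisfies $|u_k|\ge1/\gamma$ on $\operatorname{supp}\bar u$ for all $k$. This condition is closed in $C(\bar\Omega)$, so it holds in the whole ball.

Lower $|u_0|$ by a continuous bump of fixed small height $r/a$ centred at $x$, and let the radius of the bump tend to zero. By (3), each perturbed $z_k$ converges uniformly to the unperturbed one. By (2), the perturbed values $|u_k(x)|\ge1/\gamma$ converge to $v_*+\underline W_k/a$. So $\underline W$ is alive forever.

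Concavity and (5) give $W_i-\underline W_i\ge e^{-2W_{i-1}}(W_{i-1}-\underline W_{i-1})$, which implies (7). ∎

**Theorem 1.** *Suppose that $\mathcal B(\bar u)$ is dense in some ball. On each connected component of $\{|z(\bar u)|>\kappa\}$, either $\bar u=0$ a.e. or $|\bar u|>v_*$ a.e. If the first alternative does not occur, then $\bar u=u^\dagger$.*

*Proof.* Take $u_0$ as in Lemma 3, and let $x\in\operatorname{supp}\bar u$ satisfy $|z(\bar u)(x)|>\kappa$. Then $g_k(x)$ has a limit $g\ne0$, which is negative by Lemma 2(c). Choose $0<\theta<|W_\gamma|$ with $c_2\theta^2<|g|/2$.

By (7), $W_k(x)>-\theta$ for arbitrarily large $k$. Hence, for some $k$, we have $W_k>-\theta$ and $g_i\le g/2$ for all $i>k$ in a neighbourhood of $x$. There $W_i\ge-\theta$ for all $i\ge k$. The limit $\bar W\ge-\theta$ satisfies $\bar W-T(\bar W)\ge|g|/2$, so $\bar W>0$. Thus $|\bar u|>v_*$ a.e. near $x$.

It follows that $\operatorname{supp}\bar u$ is both open and closed in $\{|z(\bar u)|>\kappa\}$, which proves the first claim. Finally, a fixed point satisfies $z(\bar u)\operatorname{sign}\bar u=\Lambda(|\bar u|)$ wherever $\bar u\ne0$. If no component is switched off, this yields (6). ∎

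Put $z^\dagger=z(u^\dagger)$, $\Omega^\dagger=\{|z^\dagger|>\kappa\}$ and $\Sigma=\{|z^\dagger|=\kappa\}$. We now assume that the free boundary is regular.

**(A2)** $\Sigma$ is nonempty, $z^\dagger$ is $C^1$ near $\Sigma$, and $\nabla z^\dagger\ne0$ on $\Sigma$.

Comparison with the zero control gives $\|z^\dagger\|_\infty<\beta\delta_\gamma$. Since $|\Sigma|=0$, (6) shows that $u^\dagger$ is a fixed point of the DCA.

**Proposition 1.** *Under (A2), $u^\dagger$ is not a local minimizer of $J$ in $L^2(\Omega)$. It is not a local minimizer of $J_\gamma$ even in $L^\infty(\Omega)$.*

*Proof.* Fix $0<\eta\le v_*$. Lower $|u^\dagger|$ to $v_*-\eta$ on a set $\mathcal O\subset\Omega^\dagger$ of positive measure shrinking to a point of $\Sigma$. Since $K$ has a bounded kernel, $J_\gamma$ changes by

$$-|\mathcal O|\Big(\int_{v_*-\eta}^{v_*}(\Lambda(v)-\kappa)\,dv+o(1)\Big)<0.$$

For $\eta=v_*$, the functional $J$ decreases at least as much, because $\psi(v)\le v^q$. ∎

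### 2.3 The coupling operator

From now on $s=\operatorname{sign}z^\dagger$, and we work on the compact set $D=\{|z^\dagger|\ge\kappa/2\}$. Put

$$\epsilon=\tfrac a\alpha(\kappa-|z^\dagger|),\qquad W^\dagger=a(|u^\dagger|-v_*),\qquad \mathcal K(x,y)=\alpha^{-1}s(x)K(x,y)s(y).$$

On $\Omega^\dagger=\{\epsilon<0\}$ we have $W^\dagger>0$ and $W^\dagger-T(W^\dagger)=-\epsilon$. There we set $\rho=T'(W^\dagger)$ and $V=1/(1-\rho)$, with $V=0$ elsewhere. By (A2) and (5),

$$|\{|\epsilon|\le t\}|\le Ct,\qquad|\{0<W^\dagger\le t\}|\le Ct^2,\qquad V\le C/W^\dagger\in L^1(\Omega^\dagger).\tag{8}$$

The operator $\mathcal KV$ is compact on $C(D)$. If $\xi+\mathcal KV\xi=0$, testing with $V\xi$ gives $V\xi=0$, and hence $\xi=0$. Therefore

$$\mathcal R=(I+\mathcal KV)^{-1}\mathcal K$$

maps measures on $D$ into $C^{3/4}(D)$ and has a continuous kernel. The kernel is symmetric and positive semidefinite, since $\xi_i=\mathcal R\ell_i$ satisfy

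$$\langle\ell_1,\xi_2\rangle=\langle\ell_1-V\xi_1,\mathcal K(\ell_2-V\xi_2)\rangle+\int V\xi_1\xi_2 .$$

On the free boundary define

$$d\mu=\frac{\alpha v_*\,dS}{|\nabla z^\dagger|},\qquad(\mathcal M\xi)(x)=\int_\Sigma\mathcal R(x,y)\xi(y)\,d\mu(y).\tag{9}$$

Let $m_-$ and $m_+$ be the minimum and maximum of $\mathcal M1$ on $\Sigma$, and put $m_c=1/(4j_0^2)$. Our last assumption is verified in Section 5 for small supports.

**(A3)** $\mathcal R\ge0$ on $\Sigma\times\Sigma$.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If the equation*

$$\tfrac14-\nu^2=\mathcal M(j_\nu^2)\quad\text{on }\Sigma\tag{10}$$

*has a continuous solution $\nu>0$, then $u^\dagger$ is attracting. For an open set of initial guesses,*

$$\lim_{k\to\infty}k^2\|u_k-u^\dagger\|_2^2=\frac{v_*}a\int_\Sigma j_\nu^2\,d\mu .$$

*(ii) If $m_->m_c$, then $\mathcal B(u^\dagger)$ is nowhere dense.*

*In particular, if $\mathcal M1$ is a constant $m$, then $u^\dagger$ is attracting for $m<m_c$ and has a nowhere dense basin for $m>m_c$.*

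The last statement follows because $\frac14-\nu^2=mj_\nu^2$ has a root in $(0,\frac12]$ when $m<m_c$. Parts (i) and (ii) are proved in Section 4.

**Remark 1.** Put $\nu(c)=\sqrt{(1/4-c)_+}$. By Schauder's theorem, $c\mapsto\mathcal M(j_{\nu(c)}^2)$ has a fixed point with $0\le c\le\pi^2m_+$. If $\max c<1/4$, then $\nu(c)$ is a positive solution of (10). So (i) applies whenever $m_+<1/(4\pi^2)$.

**Remark 2.** The following heuristic explains (10). At step $k$, a layer of width about $k^{-2}$ survives outside $\Sigma$. It weakens the adjoint state by about $c/k^2$, so (4) resembles the Riccati form of $Z''+(\epsilon+c/t^2)Z=0$. A point is switched off at the first zero of $Z$. Hence the layer is $\{0<\epsilon<j_\nu^2/k^2\}$ with $\nu^2=\frac14-c$, and this layer in turn determines $c$. Beyond Kneser's oscillation constant $c=\frac14$ [4, Ch. XI], points of $\Sigma$ itself are switched off.

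## 3. The iterates near the free boundary

An *orbit* is a sequence of functions $W_i$ on $D$, $i\ge k_0$, with forcing terms $Q_i\in C(D)$, such that

$$W_i=\max\{T(W_{i-1})-\epsilon-Q_i,\,-av_*\}.\tag{11}$$

We write $d_i=W_i-W^\dagger$ for the error and $\ell_i=d_i1_{\{\epsilon>0\}}\ge0$ for its outer part.

Suppose that a DCA sequence satisfies $\|z_i-z^\dagger\|_\infty\le\kappa/4$ from some time on. By Lemma 2(c), after a bounded number of further steps it vanishes outside $D$ and satisfies $su_i\ge0$. From then on it is an orbit with $Q_i=\mathcal Kd_i$.

### 3.1 Weak coupling

**Lemma 4.** *Let $i>4k_0$, $h\ge1/i$, and $\|Q_l\|_\infty\le h^2$ for $i/4\le l\le i$. Then $\ell_i=0$ where $\epsilon>Ch^2$. At any point of $\Omega^\dagger$ where $W_l\ge0$ for $i/2\le l\le i$,*

$$\Big|d_i+\sum_{0\le l<\lfloor i/2\rfloor}\rho_i\cdots\rho_{i-l+1}Q_{i-l}\Big|\le C(W^\dagger+h)e^{-c_1W^\dagger i/3},\qquad|d_i|\le\frac{Ch^2}{W^\dagger}.\tag{12}$$

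*Here $\rho_l\in(0,1-c_1W^\dagger]$ is the slope of the chord of $T$ between $W_{l-1}$ and $W^\dagger$. If the sign condition holds on all of $\Omega^\dagger$, then $\|d_i\|_1\le Ch^2$.*

*Proof.* The first claim is Lemma 2(c). In $\Omega^\dagger$ we have $d_l=\rho_ld_{l-1}-Q_l$, and concavity gives $\rho_l\le T(W^\dagger)/W^\dagger\le1-c_1W^\dagger$. Lemma 2(a) gives $|d_{\lceil i/2\rceil}|\le C(W^\dagger+h)$. Iterating yields (12), and (8) gives the $L^1$ bound. ∎

**Theorem 3.** *Let $(\alpha,\beta,y_d-Sf)=\lambda(\alpha_1,\beta_1,y_1)$ with $y_1\in L^\infty(\Omega)$, and assume (A1) for $\lambda=1$. Put $b_1=Sy_1$ and $\kappa_1=\kappa/\lambda$. Suppose that $\{|b_1|=\kappa_1\}$ is nonempty and contains no critical point of $b_1$.*

*For every $\eta\in(0,\kappa_1)$ and all large $\lambda$, (A2) holds, and*

$$\|u_k-u^\dagger\|_1\le C/k^2\qquad(k\ge1)$$

*for every $u_0\in L^2(\Omega)$ with $u_0\operatorname{sign}b_1\ge v_*+\eta$ on $\{|b_1|\ge\kappa_1-\eta\}$.*

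*Proof.* Assumption (A1) and the quantities $v_*$, $a$, $T$ and $\beta\delta_\gamma/\alpha$ do not depend on $\lambda$. Hence $z_k/\lambda$ for $k\ge1$ and $z^\dagger/\lambda$ equal $b_1+O(1/\lambda)$ in $C(\bar\Omega)\cap C^1_{\rm loc}(\Omega)$. So (A2) holds for large $\lambda$. The constants in (3), (8) and Lemma 4, and the time $k_0$ from which the sequence is an orbit, are independent of $\lambda$ and $u_0$.

On $\Omega^\dagger$, (11) holds from the first step, with $W_0\ge a\eta$ and $|Q_k|\le C\lambda^{-1}\|u_k-u^\dagger\|_1$. Let $B_k=1/(2(k+k_1))$. Choose $k_1$ so large that $B_0\le a\eta$ and $T(B_{k-1})-B_k\ge\frac15(k+k_1)^{-2}$.

We prove by induction that $|Q_k|\le\frac15(k+k_1)^{-2}$. For $k\le4k_0+1$ this holds when $\lambda$ is large. Suppose it holds up to some $k>4k_0$. Then $W_i\ge B_i$ on $\Omega^\dagger$ for $i\le k$, and Lemma 4 gives $\|u_k-u^\dagger\|_1\le C/k^2$. By (3), $|Q_{k+1}|\le C\lambda^{-1}k^{-2}$. This closes the induction for large $\lambda$. ∎

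**Remark 3.** The minimizer of $F$, which is a natural initial guess, converges uniformly to $b_1/\alpha_1$ as $\lambda\to\infty$. Since $\kappa_1/\alpha_1>v_*$, Theorem 3 applies to it and to a neighbourhood of it.

### 3.2 The response inside the support

Assume (A1)–(A3) until the end of Section 4. Consider a sequence of orbits, times $k\to\infty$, and numbers $\omega\to0$ with $\omega\ge k^{-2}$. We suppress the index of the sequence. We call it *controlled* if, for each $\delta\in(0,1)$, the following hold eventually and uniformly for $\delta k\le i\le k$.

**(H1)** $\|d_i\|_1=O(\omega)$ and $\|Q_i-\mathcal Kd_i\|_\infty=O(k^{-2})$.

**(H2)** On $\Omega^\dagger$ we have $W_i\ge-O(\omega^{2/5})$, and $W_i\ge0$ where $W^\dagger\ge\omega^{2/5}$.

**Lemma 5.** *Consider a controlled sequence. Let $[\,\cdot\,]$ be the mean over $t_1k<i\le t_2k$, where $0<t_1<t_2\le1$.*

*(a) If $\|[Q-\mathcal Kd]\|_\infty=o(\omega)$, then $[Q]=\mathcal R[\ell]+o(\omega)$ in $C(D)$.*

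*(b) If $k^2\omega\to\infty$, then $\|d_k\|_1=o(\omega)$.*

*Proof.* We first show that, uniformly for $\delta k\le i\le k$,

$$\Big\|d_i+\sum_{0\le l<\lfloor i/2\rfloor}\rho^lQ_{i-l}\Big\|_{L^1(\Omega^\dagger)}=o(\omega).\tag{13}$$

The set $\{0<W^\dagger<\omega^{2/5}\}$ has measure $O(\omega^{4/5})$. On it, $|d_i|=O(\omega^{2/5})$ by (H2) and Lemma 2(a), and the sum is $O(\omega V)$. So this set contributes $o(\omega)$.

Elsewhere we use (12) with $h^2=O(\omega)$. By (8), the right side of its first inequality has integral $O(\sqrt\omega/k^2)$. Its second inequality shows that $\rho_l\to\rho$ at each point. Dominated convergence, with majorant $C/W^\dagger$ after division by $\omega$, gives (13).

(a) A fixed shift of the index changes $[Q]$ by $O(\omega/k)$. So (13) gives $[d]=-V[Q]+o(\omega)$ in $L^1(\Omega^\dagger)$. Hence $(I+\mathcal KV)[Q]=\mathcal K[\ell]+o(\omega)$.

(b) By Lemma 4, $\ell_i$ is supported in a strip $\{0<\epsilon\le C\omega\}$ for $k/4\le i\le k$. Take $t_1=\frac14$ and $t_2=\frac12$. Part (a) and (A3) give $[Q]\ge-o(\omega)$ on this strip. At a point of the strip that is alive at time $\lceil3k/4\rceil$, we sum (11) and use Lemma 2(a),(b) to get

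$$\epsilon+[Q]\le C\sqrt\omega/k=o(\omega).$$

Such a point therefore has $\epsilon=o(\omega)$. Thus $\|\ell_i\|_1=o(\omega)$ for $3k/4\le i\le k$.

By compactness of $\mathcal K$, along a subsequence $Q_{k+i}/\omega\to\hat Q_i$ in $C(D)$ for each $i\le0$, and the $\hat Q_i$ are uniformly bounded. By (13), $d_{k+i}/\omega$ converges in $L^1(D)$ to

$$\hat d_i=-1_{\Omega^\dagger}\sum_{l\ge0}\rho^l\hat Q_{i-l},\qquad\text{and}\qquad\hat Q_i=\mathcal K\hat d_i .$$

On $\Omega^\dagger$, the differences $\xi_i=\hat d_i-\hat d_{i-1}=-(1-\rho)\hat d_{i-1}-\hat Q_i$ are uniformly bounded and satisfy $(I+\mathcal K)\xi_i=\rho\xi_{i-1}$.

The self-adjoint operator $G=\rho^{1/2}(I+\mathcal K)^{-1}\rho^{1/2}$ on $L^2(\Omega^\dagger)$ satisfies $0\le G\le\rho$. So $1$ is not an eigenvalue, and $G^l\to0$ strongly. Hence $\rho^{1/2}\xi_i=G^l\rho^{1/2}\xi_{i-l}\rightharpoonup0$ as $l\to\infty$, that is, $\xi_i=0$. It follows that $\hat d_0=-V\hat Q_0$ and $(I+\mathcal KV)\hat Q_0=0$. Therefore $\hat d_0=0$. ∎

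### 3.3 The surviving layer

For a measurable $X:(0,1)\to[-\frac1{10},\frac65]$, define

$$P_X(t)=\exp\Big(-\int_t^1X(t')\frac{dt'}{t'}\Big),\qquad \mathcal E[X]=\inf_{\chi(1)=0}\frac{\int_0^1P_X^2\chi'^2}{\int_0^1P_X^2\chi^2}=\|H_X\|^{-2}.\tag{14}$$

Here $H_X$ is the operator on $L^2(0,1)$ with kernel $1_{\{t<t'\}}P_X(t)/P_X(t')$. The last identity follows from $P_X\chi=H_X(-P_X\chi')$. We use three properties.

* The kernel is at most $(t'/t)^{1/10}$. So $H_X$ is Hilbert–Schmidt, and $\mathcal E$ is bounded and continuous under a.e. convergence of $X$.
* If $X\ge0$, comparison with the Volterra operator gives $\mathcal E[X]\ge\pi^2/4$.
* If $X\equiv\frac12+\nu$ with $\nu\ge0$, then $\mathcal E[X]=j_\nu^2$, with minimizer $t^{-\nu}\mathrm J_\nu(j_\nu t)$.

For an orbit and $x\in\Sigma$, put $X_i(x)=iW_i(x)$ for $i\ge k_0$ and $X_i=\frac12$ for $i<k_0$. Set

$$E_k(x)=\mathcal E\big[t\mapsto X_{\lceil kt\rceil}(x)\big].$$

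Given a splitting $Q_i=Q_i'+Q_i''$, let $W^{x,y}$ be the solution of (4) with initial value $W_{k_0}(y)$ and forcing $Q_i'(x)+Q_i''(y)$.

**Lemma 6.** *Consider a sequence of orbits with a fixed large $k_0$, and times $k\to\infty$. Suppose that for $i\le k$ we have $-\frac1{10}\le X_i\le\frac65$ on $\Sigma$ and $\|Q_i'\|_{C^{3/4}}+\|Q_i''\|_\infty\le C/i^2$. Suppose also that*

**(H3)** *$\ \max_{k_0\le i\le k}i\,|W_i^{x,y}-W_i(x)|\to0$ uniformly for $x\in\Sigma$ and $|x-y|=O(k^{-2})$.*

*Then $k^2\ell_k-E_k\mu$ and $k^2\ell_k^2-av_*E_k\mu$ tend to zero weakly as measures.*

*Proof.* Take $x\in\Sigma$ and $y$, depending on $k$, with $|x-y|=O(k^{-2})$ and $k^2\epsilon(y)\to\theta>0$. The increments of $X_i(x)$ are $O(1/i)$. So along a subsequence $X_{\lceil kt\rceil}(x)\to X(t)$ locally uniformly on $(0,1]$, and $E_k(x)\to\mathcal E[X]$. We claim that $W_k(y)\to0$ if $\theta<\mathcal E[X]$, and that $y$ is eventually dead at time $k$ if $\theta>\mathcal E[X]$.

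Put $U_i=W_i^{x,y}-W_i(y)$. Then $U_{k_0}=0$, and the two forcings differ by $\epsilon(y)+O(i^{-2}k^{-3/2})$. As long as $|U_{i-1}|\le1/(20i)$, the relevant chord of $T$ has slope at most $1+1/(3i)$. Hence

$$|U_i|\le C\big(ik^{-2}+i^{1/3}k^{-3/2}\big).$$

By induction this holds for all $i\le\delta k$, with $\delta$ small and fixed.

By (5) and (H3), the recursion for $kU_{\lceil kt\rceil}$ is a consistent Euler scheme for

$$U'=\theta-2XU/t+U^2,\qquad U(t)=O(t)\text{ as }t\to0.$$

The unique solution is $U=-\chi'/\chi$, where

$$(P_X^2\chi')'+\theta P_X^2\chi=0,\qquad\chi(0)=1,\qquad(P_X^2\chi')(0)=0.$$

So $kU_{\lceil kt\rceil}\to U(t)$ before the first zero of $\chi$.

If $\chi$ has a zero in $(0,1]$, cutting it off there gives a test function in (14), so $\theta\ge\mathcal E[X]$. If $\chi\ge0$ on $[0,1]$, then $P_X\chi\ge\theta H_XH_X^*(P_X\chi)$. Testing with the positive top eigenfunction of $H_XH_X^*$ then gives $\theta\le\mathcal E[X]$.

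Thus, for $\theta<\mathcal E[X]$, the function $U$ is bounded and $W_k(y)=O(1/k)$. For $\theta>\mathcal E[X]$, it tends to $+\infty$ at some time before $1$, and Lemma 2(b) shows that $y$ is dead at time $k$. This proves the claim.

The sequences $x,y$ were arbitrary, and $\ell_k=0$ where $\epsilon>C/k^2$. Use coordinates $(x,\epsilon)$ along a vector field transversal to $\Sigma$. Outside a set of measure $o(k^{-2})$, we obtain $\ell_k=av_*+o(1)$ for $0<k^2\epsilon<E_k(x)$, and $\ell_k=0$ elsewhere. The volume element is $(1+o(1))\,dS\,d\epsilon/|\nabla\epsilon|$, and $av_*\,dS/|\nabla\epsilon|=d\mu$. ∎

If $X_i$ is bounded on $\Sigma$, then (5) and (11) give

$$i(X_i-X_{i-1})=X_{i-1}-X_{i-1}^2-i^2Q_i+O(1/i).\tag{15}$$

Suppose that a sequence is controlled with $\omega=k^{-2}$ and satisfies the hypotheses of Lemma 6. That lemma then applies at all times $i\in[\delta k,k]$. Together with Lemma 5(a), it yields

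$$i^2Q_i-\mathcal ME_i\rightharpoonup0\quad\text{uniformly on }\Sigma.\tag{16}$$

The convergence is weak-$*$ in $\tau=\log(i/k)$, on any bounded interval on which $Q_i=\mathcal Kd_i$. The corresponding limit system is

$$\partial_\tau X=X-X^2-\mathcal ME,\qquad E(\tau,x)=\mathcal E\big[t\mapsto X(\tau+\log t,x)\big].\tag{17}$$

## 4. Proof of the threshold theorem

### 4.1 Below the threshold

Let $\nu>0$ solve (10), and put $\nu_0=\min\nu$. By (A3), $\nu\le\frac12$. The next proof uses the positivity method for Volterra equations, see [3].

**Lemma 7.** *There is $0<r\le\min\{\nu_0/2,1/5\}$ such that every solution of (17) on $(-\infty,0]\times\Sigma$ with $|X-\frac12-\nu|\le r$ equals $\frac12+\nu$.*

*Proof.* Put $\eta=E-j_\nu^2$ and $\xi=\mathcal M\eta$. Fix $(\tau,x)$, and let $Z=P_X\chi\ge0$ correspond to the minimizer in (14), with $\|Z\|_2=1$. By (17) and (10),

$$Z''+\Big(E(\tau)+\frac{\frac14-\nu^2+\xi(\tau+\log t)}{t^2}\Big)Z=0,\qquad Z(1)=0.$$

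Let $Z^0$ be the corresponding function for $X\equiv\frac12+\nu$.

We have $Z=EH_XH_X^*Z$ and $0\le H_X^*Z(t)\le\sqrt t$. Since $\frac12+\frac{\nu_0}2\le X\le\frac65$, this gives $Z+t|Z'|\le Ct^{(1+\nu_0)/2}$. As $r\to0$, $H_X$ converges in norm to $H_{1/2+\nu}$, whose top singular value is simple. Hence $Z\to Z^0$ in $L^2$ and locally uniformly on $(0,1]$, uniformly in $(\tau,x)$.

The Wronskian identity for $Z$ and $Z^0$ now gives

$$\eta(\tau)=-\int_0^\infty\Theta_\tau(\sigma)\xi(\tau-\sigma)\,d\sigma,\qquad\Theta_\tau(\sigma)=\frac{Z(t)Z^0(t)}{t\int_0^1ZZ^0},\quad t=e^{-\sigma}.\tag{18}$$

Moreover $|\Theta_\tau-\Theta^0|\le o_r(1)e^{-\nu_0\sigma/2}$, where $\Theta^0=Z^0(t)^2/t$ and $o_r(1)\to0$ as $r\to0$.

By the product formula for $\mathrm J_\nu$, we have $\Theta^0=Bt^{2\nu}\Pi(t)^2$, where

$$\Pi(t)=\prod_l\Big(1-\frac{j_\nu^2t^2}{j_{\nu,l}^2}\Big),\qquad B^{-1}=\int_0^1t^{2\nu+1}\Pi^2\,dt .$$

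Also $1\ge\Pi(t)\ge(1-t^2)^{j_\nu^2/(4\nu+4)}\ge(1-t^2)^2$. So $\Theta^1=Be^{-2\nu\sigma}-\Theta^0$ satisfies $0\le\Theta^1\le Ce^{-2\sigma}$ and

$$\int_0^\infty\Theta^1d\sigma\le\frac{\int_0^1t^{2\nu-1}\big(1-(1-t^2)^4\big)\,dt}{\int_0^1t^{2\nu+1}(1-t^2)^4\,dt}\le\frac{187/315}{128/3465}<16.1.$$

The middle quotient is the mean of the increasing function $\sum_{l=1}^4(1-t^2)^{-l}$ with weight $t^{2\nu+1}(1-t^2)^4$. It is therefore largest at $\nu=\frac12$, which gives the second inequality.

Since $\mathcal M(j_\nu^2)\le\frac14\le m_cj_\nu^2$, Schur's test gives $0\le\mathcal M\le m_c$ on $L^2(\mu)$. Hence $\int\xi\eta\,d\mu\ge4j_0^2\int\xi^2d\mu$.

Fix $0<\delta<\nu_0/2$ with $\int e^{\delta\sigma}\Theta^1d\sigma\le17$, and put $\tilde\xi=e^{\delta\tau}\xi1_{\{\tau\le0\}}$. Multiply (18) by $e^{2\delta\tau}\xi$ and integrate in $\tau$ and $x$. The kernel $Be^{-2\nu\sigma}$ contributes a nonpositive term, because $e^{-(2\nu-\delta)|\sigma|}$ is positive definite. Young's inequality for the other terms yields

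$$4j_0^2\,\|\tilde\xi\|_2^2\le(17+o_r(1))\,\|\tilde\xi\|_2^2 .$$

As $4j_0^2>23$, we get $\xi=0$ for small $r$. Then $Y=X-\frac12$ solves $Y'=\nu^2-Y^2$ and stays within $\nu/2$ of $\nu$ on $(-\infty,0]$. So $Y\equiv\nu$. ∎

*Proof of Theorem 2(i).* Fix $r$ as in Lemma 7. Extend $c^0=\frac14-\nu^2$ to a function in $C^{3/4}(D)$ with the same bounds, and extend $\nu$ accordingly.

Consider the orbit with $W_{k_0}=(\frac12+\nu)/k_0$ and prescribed forcing $Q_i=c^0/i^2$. For large $k_0$, (5) shows that $(\frac12+\nu-\frac r2)/i$ is a subsolution where $\epsilon\le0$, and that $(\frac12+\nu+\frac r2)/i$ is a supersolution on $\Sigma$. For large $N$, the control $\hat u_N=s(v_*+W_N/a)$ is continuous and vanishes near $\partial D$. We extend it by zero.

We show that, for large $N$, every $u\in C(\bar\Omega)$ with $\|u-\hat u_N\|_\infty<N^{-3}$ lies in $\mathcal B(u^\dagger)$. Add $Q_N''=-as(u-\hat u_N)$ to the forcing at time $N$, and put $Q_i''=0$ for $i\ne N$. Values of modulus at most $1/\gamma$ do not influence the next iterate. So the DCA sequence started at $u$ continues this orbit, with $Q_i=\mathcal Kd_i$ for $i>N$.

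Call a time $k$ *good* if, for $k_0\le i\le k$,

$$|X_i-\tfrac12-\nu|\le r\ \text{ on }\Sigma,\qquad iW_i\ge\tfrac12\ \text{ on }\Omega^\dagger.\tag{19}$$

The two barriers show that $N$ is good.

*Step 1: $i^2\|d_i\|_1\le C$ at good times, uniformly in large $N$ and in $u$.* For $i\le N$ this follows from Lemma 4. If the claim fails, then for each large $l$ there are an orbit with $N\ge l$ and a first good time $k>N$ with $k^2\|d_k\|_1>l$. Put $\omega=\|d_k\|_1$. By (3), $\omega\le Cl/k^2\to0$. Also $\|d_i\|_1\le\omega k^2/i^2$ for $i\le k$. The sequence is thus controlled and $k^2\omega\to\infty$, contradicting Lemma 5(b).

By (3), we also have $\|Q_{i+1}\|_\infty\le C/i^2$ at good times $i$.

*Step 2: the scaling limit.* Take good times $k\ge N$ with $k\to\infty$, where either $N\to\infty$ or the orbit is fixed. By Step 1, the sequence is controlled with $\omega=k^{-2}$.

To check (H3), note that $W_{k_0}(y)-W_{k_0}(x)\to0$ and $N(Q_N''(y)-Q_N''(x))\to0$. As long as $(i-1)|W_{i-1}^{x,y}-W_{i-1}(x)|\le\nu_0/4$, the chord slope is at most $1-1/i$, by (19). So $i|W_i^{x,y}-W_i(x)|$ does not increase, except by $o(1)$ at time $N$.

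Along a subsequence, $i^2Q_i'$ converges weak-$*$ in $\tau=\log(i/k)$, uniformly on $D$, to a function $c$. We may also assume $\log(N/k)\to\tau_0\in[-\infty,0]$. By (15), every limit of $X_i(x_k)$ with $x_k\to x$ in $\Sigma$ solves $X'=X-X^2-c(\cdot,x)$. This equation has at most one bounded solution with $X\ge\frac12+\frac{\nu_0}2$ on $(-\infty,0]$. Hence $X_i$ converges locally uniformly on $(-\infty,0]\times\Sigma$.

For $\tau>\tau_0$ we have $c=\mathcal ME$ by (16). For $\tau<\tau_0$ we have $c=c^0$, so $X=\frac12+\nu$, and $c=\mathcal ME$ by (10). Lemma 7 now gives $X\equiv\frac12+\nu$ and $c\equiv c^0$ on $\Sigma$.

*Step 3: for large $N$ all times are good.* Otherwise let $k$ be the last good time, with $N\to\infty$. By Step 2 and (15), the first condition in (19) still holds at time $k+1$. So some $y_k\in\Omega^\dagger$ satisfies

$$kW_k(y_k)\ge\tfrac12>(k+1)W_{k+1}(y_k).$$

By (11), $\epsilon(y_k)\ge-C/k^2$, so we may assume $y_k\to x\in\Sigma$. By Lemma 2(a) and (11), a subsequence of $iW_i(y_k)$ converges locally uniformly in $\tau$ to a function $X\ge\frac12$ with

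$$X(0)=\tfrac12,\qquad X'\ge\nu(x)^2-(X-\tfrac12)^2.$$

These relations force $X<\frac12$ just before $\tau=0$, a contradiction.

Step 1 now gives $u_k\to u^\dagger$. Step 2, applied to a fixed orbit, gives $E_k\to j_\nu^2$. On $\Omega^\dagger$, Lemmas 2(a) and 4 give

$$|d_k|\le C\min\{W^\dagger+k^{-1},\,k^{-2}/W^\dagger\}\le C/k,$$

so $\int_{\Omega^\dagger}d_k^2=O(k^{-3})$. The asymptotic formula follows from Lemma 6. ∎

### 4.2 Above the threshold

The function $X$ need not converge, and an oscillating $X$ could produce a thinner layer than a constant one. The next inequality limits this effect.

**Lemma 8.** *Let $X:\mathbb R\to[\frac1{10},\frac9{10}]$ be measurable and let $E(\tau)=\mathcal E[X(\tau+\log\cdot)]$. Write $\langle\cdot\rangle$ for the mean over $[0,\bar\tau]$. If $\langle X\rangle\ge\frac12-o(1)$ as $\bar\tau\to\infty$, then*

$$\langle E\rangle\ge4j_0^2\,\langle X-X^2\rangle-o(1).$$

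*The function $X$ may depend on $\bar\tau$.*

*Proof.* Let $H$ be the operator in (14) for $X\equiv\frac12$, with kernel $\sqrt{t/t'}$ on $\{t<t'\}$. Its singular values are $\sigma_l=1/j_{0,l}$. Its top singular functions are

$$\varphi_0(t)=\frac{\sqrt{2t}\,\mathrm J_0(j_0t)}{\mathrm J_1(j_0)},\qquad\varphi_1(t)=\frac{\sqrt{2t}\,\mathrm J_1(j_0t)}{\mathrm J_1(j_0)},\qquad H\varphi_1=\sigma_1\varphi_0 .$$

For unit vectors $\phi_0,\phi_1$, splitting off the components along $\varphi_0,\varphi_1$ gives

$$(\phi_0,H\phi_1)\le\sigma_1-\tfrac12(\sigma_1-\sigma_2)\|\phi_0\otimes\phi_1-\varphi_0\otimes\varphi_1\|_{\rm HS}^2 .$$

Completing the square, every Hilbert–Schmidt operator $B$ satisfies

$$\|H+B\|\le\sigma_1+(\varphi_0,B\varphi_1)+\frac{\|B\|_{\rm HS}^2}{2(\sigma_1-\sigma_2)}.\tag{20}$$

Put $Y=X-\frac12$, $\vartheta=\frac25$ and $L=\log(t'/t)$. Then $E(\tau)=\|H+B_\tau\|^{-2}$, where $B_\tau$ has kernel $\sqrt{t/t'}\,(e^\Delta-1)$ on $\{t<t'\}$ and

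$$\Delta=-\int_{\tau+\log t}^{\tau+\log t'}Y,\qquad|\Delta|\le\vartheta L.$$

For fixed $t<t'$ we have $\langle\Delta\rangle\le o(1)$ and $\langle\Delta^2\rangle\le L^2\langle Y^2\rangle+o(1)$. The functions $(e^x-1)/x$ and $(e^x-1-x)/x^2$ are positive and increasing. Therefore

$$\langle e^\Delta-1\rangle\le\frac{e^{\vartheta L}-1-\vartheta L}{\vartheta^2}\langle Y^2\rangle+o(1),\qquad\langle(e^\Delta-1)^2\rangle\le\frac{(e^{\vartheta L}-1)^2}{\vartheta^2}\langle Y^2\rangle+o(1).$$

We integrate over $t<t'$ by dominated convergence, using $0\le\mathrm J_0(j_0t)\le1$ and $\int_0^1t^2\mathrm J_1(j_0t)\,dt=2\mathrm J_1(j_0)/j_0^2$. This gives

$$\big\langle(\varphi_0,B_\tau\varphi_1)\big\rangle\le\frac{\langle Y^2\rangle}{(2-\vartheta)j_0^2\mathrm J_1(j_0)}+o(1),\qquad\big\langle\|B_\tau\|_{\rm HS}^2\big\rangle\le\frac{\langle Y^2\rangle}{4(1-\vartheta)(2-\vartheta)}+o(1).$$

The tabulated values are $j_0=2.4048\ldots$, $j_{0,2}=5.5200\ldots$ and $\mathrm J_1(j_0)=0.5191\ldots$, so $2\sigma_1>0.83$. By (20),

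$$\big\langle\|H+B_\tau\|\big\rangle\le\sigma_1+(0.21+0.56)\langle Y^2\rangle+o(1)\le\sigma_1\big(1+2\langle Y^2\rangle\big)+o(1).$$

Jensen's inequality yields $\langle E\rangle\ge j_0^2(1-4\langle Y^2\rangle)-o(1)$, and $1-4Y^2=4(X-X^2)$. ∎

*Proof of Theorem 2(ii).* Suppose that $\mathcal B(u^\dagger)$ is dense in a ball, and take $u_0$ as in Lemma 3. From some time $k_0$ on, its DCA sequence is an orbit with $Q_i=\mathcal Kd_i$ and $\|d_i\|_1\to0$. All points of $\Omega^\dagger\cup\Sigma$ are alive forever.

*Step 1: a criterion for (H2).* Suppose that $k\to\infty$, $k^{-2}\le\omega\to0$, and

$$\|d_i\|_1\le C\omega\max\{1,k/i\}^2\quad\text{for all }i\ge k_0.\tag{21}$$

Then (H1) holds. Fix $\delta>0$. Where $0<W^\dagger<\omega^{2/5}$, Lemma 2(b) with $l\to\infty$ gives the bound in (H2).

Now take a point with $W^\dagger\ge\omega^{2/5}$, and let $0<\delta_1<\delta/4$. Eventually $\epsilon+Q_i\le-\frac{c_1}2(W^\dagger)^2$ for all $i\ge\delta_1k$. For a small constant $c_3$, the sequence then gains at least $\frac{c_1}4(W^\dagger)^2$ per step while $|W_i|\le c_3W^\dagger$. So once $W_i\ge-c_3W^\dagger$, it becomes nonnegative within $C/W^\dagger=O(k^{4/5})$ steps, and it stays nonnegative.

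Thus, if $W_i<0$ for some $i\ge\delta k$, then $W_l<-c_3W^\dagger$ for $\delta_1k\le l\le\delta k/2$. For $1\le l<\delta_1k$, Lemma 2(a) and (21) give $W_l\le C\min\{1,W^\dagger+\sqrt\omega\,k/l\}$. Hence

$$\sum_{l\le\delta k/2}W_l\le\Big(C\delta_1-\frac{c_3\delta}4\Big)kW^\dagger+Ck\sqrt\omega\log\frac1\omega .$$

For small $\delta_1$ the right side tends to $-\infty$, uniformly over the points considered. This contradicts (7). So (21) implies that the sequence is controlled.

*Step 2: $\|d_i\|_1\le C/i^2$.* Otherwise let $k$ maximize $\min\{i,l\}^2\|d_i\|_1$ over $i\ge k_0$, and put $\omega=\|d_k\|_1$. As $l\to\infty$ we have $k\to\infty$, $\omega\to0$ and $k^2\omega\to\infty$, and (21) holds. This contradicts Lemma 5(b).

Consequently the orbit is controlled with $\omega=k^{-2}$. Lemma 2 gives $|W_i|+|\underline W_i|\le C/i$ on $\Sigma$. By (7),

$$\sum_{i<k}W_i\ge\tfrac12\log k-C\quad\text{on }\Sigma.\tag{22}$$

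*Step 3: the range of $X_i$.* Suppose that all weak-$*$ limits of $i^2Q_i(x_k)$, with $x_k\in\Sigma$, are at least a constant $\underline c$. Choose $(k,x_k)$ realizing $\liminf_i\min_\Sigma X_i$ or $\limsup_i\max_\Sigma X_i$. By (15), we obtain a Lipschitz function on $\mathbb R$ with $X'\le X-X^2-\underline c$ and a global extremum at $\tau=0$. Hence both extreme values satisfy $X-X^2\ge\underline c$.

By Lemmas 4 and 5(a) and (A3), we may take $\underline c=0$. So all limit values of $X_i$ lie in $[0,1]$. After enlarging $k_0$, the range condition in Lemma 6 holds.

We check (H3) with $Q''=0$. For the forcing at $x\in\Sigma$, the map $W_{k_0}\mapsto W_i$ is increasing and concave on $[\underline W_{k_0},\infty)$. Hence, for $y$ close to $x$,

$$|W_i^{x,y}-W_i(x)|\le\frac{|W_{k_0}(y)-W_{k_0}(x)|}{W_{k_0}(x)-\underline W_{k_0}}\,\big(W_i(x)-\underline W_i\big)\le\frac{o(1)}i .$$

The denominator is bounded below by (7).

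So (16) holds. Since $E_i\ge\pi^2/4-o(1)$, we may now take $\underline c=m_-\pi^2/4>\frac1{10}$. After enlarging $k_0$ again, we have $\frac1{10}\le X_i\le\frac9{10}$ on $\Sigma$ for all $i$.

*Step 4: averaging.* Put $X(\tau,x)=X_{\lceil e^\tau\rceil}(x)$. By (22), $\langle X\rangle\ge\frac12-o(1)$. By (15) and (16), $\langle X-X^2\rangle=\mathcal M\langle E\rangle+o(1)$. Both relations hold uniformly on $\Sigma$. Lemma 8 and (A3) give

$$\min_\Sigma\langle E\rangle\ge4j_0^2\,m_-\min_\Sigma\langle E\rangle-o(1).$$

This is impossible, because $4j_0^2m_->1$ and $\langle E\rangle\ge\pi^2/4$. ∎

## 5. Controls with small support

We now consider desired states just large enough for the fold control to be nonzero. Neither symmetry nor (A2) and (A3) are assumed.

**Theorem 4.** *Let $A=-\Delta$, fix $\alpha,\beta,\gamma$, and let $y_d-Sf=\lambda y_1$ with $y_1$ Hölder continuous on $\bar\Omega$. Assume (A1) for $\lambda=1$, and put $b_1=Sy_1$. Suppose that $|b_1|$ attains its maximum only at $x_0$, that $b_1(x_0)=\kappa$, and that $\nabla^2b_1(x_0)$ is nonsingular. Put*

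$$m_0=\frac{2\pi v_*K(x_0,x_0)}{\sqrt{\det\nabla^2b_1(x_0)}}\quad\text{if }n=2,\qquad m_0=0\quad\text{if }n=3.$$

*For $\lambda>1$ sufficiently close to $1$, the following hold.*

*(i) If $m_0<1/(4j_0^2)$, the attracting controls are exactly $0$ and $u^\dagger\ne0$. All other basins are nowhere dense.*

*(ii) If $m_0>1/(4j_0^2)$, every nonzero control has a nowhere dense basin.*

*Proof.* Let $\bar u$ be $u^\dagger$ or any fixed point of the DCA. Then $|\bar u|\le\beta\delta_\gamma/\alpha$ and $z(\bar u)\bar u\ge\kappa|\bar u|$. Integrating and using $K\ge0$ gives

$$\int_\Omega(\kappa-|b_1|)|\bar u|\le C(\lambda-1).$$

So $\bar u\to0$ in every $L^r$, $r<\infty$, as $\lambda\downarrow1$, uniformly over all such controls. By interior regularity, $z(\bar u)\to b_1$ in $C(\bar\Omega)\cap C^2_{\rm loc}(\Omega)$.

Hence $\{|z(\bar u)|\ge\kappa\}$ lies in a shrinking ball around $x_0$, on which $z(\bar u)$ is positive and uniformly concave. Thus $\{|z(\bar u)|>\kappa\}$ is convex and $\{|z(\bar u)|=\kappa\}$ is a null set. By Theorem 1, only $0$ and $u^\dagger$ can have a basin that is dense in a ball. Since $\lambda b_1(x_0)>\kappa$, (6) shows that $u^\dagger\ne0$, and (A2) follows.

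Use polar coordinates $(\varrho,\theta)$ around the maximum point of $z^\dagger$. Uniformly for $\kappa\le\zeta<\max z^\dagger$,

$$\int_{\{z^\dagger=\zeta\}}\frac{dS}{|\nabla z^\dagger|}=\int_{\mathbb S^{n-1}}\frac{\varrho(\zeta,\theta)^{n-2}\,d\theta}{|\theta^{\top}\nabla^2b_1(x_0)\theta|+o(1)} .$$

This tends to $2\pi/\sqrt{\det\nabla^2b_1(x_0)}$ if $n=2$, and to $0$ if $n=3$. Since $V\le C(z^\dagger-\kappa)^{-1/2}$, the coarea formula gives $\|V\|_1\to0$. Therefore $\mathcal R=K(x_0,x_0)/\alpha+o(1)>0$ on $\Sigma\times\Sigma$. So (A3) holds and $m_\pm\to m_0$. Part (ii) now follows from Theorem 2(ii).

For (i), take the fixed point $c$ of Remark 1. The oscillation of $\mathcal R$ on $\Sigma\times\Sigma$ tends to zero and $\mu(\Sigma)$ is bounded, so the oscillation of $c$ tends to zero. Every limit value $\bar c$ therefore satisfies $\bar c=m_0j_{\nu(\bar c)}^2$. If $\bar c\ge\frac14$, this reads $\bar c=m_0j_0^2<\frac14$, a contradiction. Hence $\max c<\frac14$ for $\lambda$ near $1$, and Theorem 2(i) applies. ∎

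**Example 1.** Let $\Omega$ be the unit disc, $f=0$, and let the desired state be the constant $4\kappa\lambda$. Then $b_1=\kappa(1-|x|^2)$ and $K(0,0)=1/(8\pi)$, so $m_0=v_*/(8\kappa)$. As $\gamma\to\infty$, we have $v_*/\kappa\to(1-q)/((2-q)\alpha)$. The threshold becomes a critical Tikhonov parameter,

$$\alpha_c=\frac{j_0^2\,(1-q)}{2\,(2-q)},$$

which equals $j_0^2/6\approx0.964$ for $q=\frac12$.

Fix $\alpha\ne\alpha_c$ and $\beta>0$, take $\gamma$ large, and then take $\lambda>1$ close to $1$. If $\alpha>\alpha_c$, an open set of initial guesses leads to the same nonzero control, which is not a local minimizer. If $\alpha<\alpha_c$, no open set of initial guesses has a common nonzero limit.

## 6. Conclusions

In function space, the DCA of [7] can forget its initial guess. If it does so without discarding a whole component, its limit is the fold control. When the free boundary is regular, this control is not a local minimizer, so agreement between runs from different initial guesses is no evidence of optimality. The ability to forget is lost at the coupling strength $1/(4j_0^2)$.

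The threshold is sharp when $\mathcal M1$ is constant and in the regime of Theorem 4, apart from the case of equality. For general free boundaries we have not shown that solvability of (10) is necessary, and we have not treated kernels that violate (A3) outside the weak coupling regime. All results concern the undiscretized problem without box constraints.
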